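\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\ps}{\hat p}
\newcommand{\vdn}{\mathbf d_n}
\newcommand{\Prg}{\mathbb P_{\textsc{rg}}}
\newcommand{\Pcm}{\mathbb P_{\textsc{cm}}}
\newcommand{\tmix}{t_{\textsc{mix}}}

\title[A short proof of optimal mixing for random-cluster dynamics]
{A short proof of optimal mixing for random-cluster dynamics\\ on random graphs of unbounded degree}
\author{Claude}
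\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Blanca and Gheissari proved that, for $q\ge1$ and $p<p_u(q,\gamma)$, the random-cluster Glauber dynamics mixes in $\Theta(n\log n)$ steps on random graphs with prescribed degrees and average branching below $\gamma$. We give a short and elementary proof of this theorem. A first-moment count shows that after a burn-in of $O(n)$ steps, with high probability none of the next $O(n\log n)$ updates is affected by a long cycle. The short cycles are disjoint, so the dynamics then runs as a product chain, and coupon collecting finishes the argument. The proof needs only a bounded third moment of the degrees, and it also shows that the dynamics has cutoff.
\end{abstract}

\maketitle

\section{Introduction}

The ferromagnetic Potts model on a finite graph $G=(V,E)$ weights a coloring $\sigma\in\{1,\dots,q\}^V$ by a factor $e^{-\beta}$ for each edge whose endpoints get different colors. It is closely tied to the \emph{random-cluster model} with parameters $p\in(0,1)$ and $q\ge1$, which is the distribution on sets $\omega\subseteq E$ of \emph{open} edges given by
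\[
\pi_G(\omega)\propto p^{|\omega|}(1-p)^{|E\setminus\omega|}q^{c(\omega)}\,.
\]
Here $c(\omega)$ counts the components of $(V,\omega)$. If $q$ is an integer, giving each component an independent uniform color produces a Potts sample at $\beta=-\log(1-p)$; see~\cite{Grimmett}.

The Glauber dynamics for $\pi_G$ is called the \emph{FK-dynamics}. Say that an edge $e$ \emph{completes} a cycle in $\omega$ if it lies on that cycle and all the other edges of the cycle are open. A step of the dynamics from $\omega$ goes as follows.
\begin{enumerate}
\item Select a uniformly random edge $e$.
\item Make $e$ open with probability $p$ if it completes some cycle in $\omega$, and with probability $\ps:=p/(p+q(1-p))\le p$ if it does not. With the remaining probability make $e$ closed.
\end{enumerate}
The mixing time $\tmix$ is the first step at which the law of the chain is within total-variation distance $1/4$ of $\pi_G$, for every initial state.

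On locally treelike graphs of branching rate $\gamma>1$, the high-temperature regime is bounded by H\"aggstr\"om's uniqueness threshold for the wired tree~\cite{Haggstrom}:
\begin{equation}\label{eq:pu}
p_u(q,\gamma):=1-\frac1{1+\inf_{y>1}h(y)}\,,\qquad h(y):=\frac{(y-1)(y^\gamma+q-1)}{y^\gamma-y}\,.
\end{equation}
For $\gamma\le1$ set $p_u(q,\gamma)=1$. Blanca and Gheissari proved optimal mixing up to this threshold, first on random regular graphs~\cite{BG21} and then on random graphs of unbounded degree~\cite{BG}. The threshold is sharp on random regular graphs for integer $q\ge3$~\cite{CO}. The purpose of this paper is to give a short proof of the main theorem of~\cite{BG}. Its best-known case is the following.

\begin{theorem}\label{thm:er}
Let $q\ge1$, $\gamma>0$ and $p<p_u(q,\gamma)$. The FK-dynamics on the Erd\H os--R\'enyi graph $G(n,\gamma/n)$ has $\tmix=\Theta(n\log n)$ with probability $1-o(1)$.
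\end{theorem}

\subsection{Results for general degree sequences}
Given a graphical sequence $\vdn=(d_1,\dots,d_n)$, let $\Prg$ be the uniform distribution on simple graphs with these degrees, and let $m=\frac12\sum_vd_v$ be the number of edges.

\begin{definition}[\cite{BG}]\label{def:D}
A family $(\vdn)_n$ of graphical sequences belongs to $\cD_{\gamma,\kappa}$ if $m=\Omega(n)$ and
\[
\limsup_n\frac1{2m}\sum_vd_v(d_v-1)<\gamma\,,\qquad \limsup_n\frac1{2m}\sum_vd_v(d_v-1)^\kappa<\infty\,.
\]
\end{definition}

For such a family $m=\Theta(n)$, because $(2m)^2\le n\sum_vd_v^2=O(nm)$. The main theorem of~\cite{BG} says that $\tmix=\Theta(n\log n)$ with high probability for degree sequences in $\cD_{\gamma,\kappa}$, for some large $\kappa=\kappa(p,q,\gamma)$. We prove it with $\kappa=2$ and explicit constants.

\begin{theorem}\label{thm:main}
Let $q\ge1$, $\gamma>0$, $p<p_u(q,\gamma)$ and $(\vdn)_n\in\cD_{\gamma,2}$. For every $\varepsilon\in(0,\frac12)$, with probability $1-o(1)$ over $\cG\sim\Prg$, the FK-dynamics on $\cG$ has
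\[
(\tfrac12-\varepsilon)\,m\log m\le\tmix\le3m\log m\,.
\]
In particular, $\tmix=\Theta(n\log n)$.
\end{theorem}

A short addition to the proof shows that the constant $\frac12$ is the true one. Cutoff for the FK-dynamics was proved on tori at small $p$ by Ganguly and Seo~\cite{GS}; we do not know of an earlier proof on sparse random graphs.

\begin{theorem}\label{thm:cutoff}
In the setting of Theorem~\ref{thm:main}, with probability $1-o(1)$ over $\cG$, the worst-case total-variation distance to $\pi_\cG$ is $1-o(1)$ after $(\frac12-\varepsilon)m\log m$ steps and $o(1)$ after $(\frac12+\varepsilon)m\log m$ steps.
\end{theorem}

\subsection{Relation to earlier proofs}
The upper bound in~\cite{BG} has three main parts. First, the graph and the clusters of the dynamics are revealed together and compared with a size-dependent branching process, which shows that balls of radius nearly $\frac12\log_\gamma n$ have sparse boundary conditions. Second, the exact rate of decay of influence in these balls is determined. Third, a log-Sobolev inequality in each ball is combined with the censoring inequality. We use none of these steps. A single first-moment bound on open paths, which involves only neighborhoods of constant size, gives both the upper and the lower bound.

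The picture behind our proof is known at equilibrium. On random regular graphs, Blanca, Galanis, Goldberg, \v Stefankovi\v c, Vigoda and Yang~\cite{BGGSVY} bounded the $\pi_\cG$-probability that a long path is open by means of the trees hanging from it, and treated the disjoint short cycles separately, in order to analyze a different sampling algorithm. More recently, Blanca, Gheissari, Park and Zhang~\cite[Section~5]{BGPZ} compared $\pi_\cG$ with a product measure that accounts only for the short cycles. Together with an entropy-based ``shattering--escape'' dichotomy, this gives them an optimal log-Sobolev inequality, and hence another proof of the upper bound for random regular graphs. We make the comparison directly on the trajectories of the dynamics. No functional inequality is then needed (or obtained), and large degrees are handled by averaging over the graph.

We borrow two further ideas. Dominating the dynamics by wired dynamics on neighborhoods of constant size comes from~\cite{BG21,BG}. Our tree estimate, Lemma~\ref{lem:tree}, is a form of \cite[Lemma~3.1]{BG}, which builds on~\cite{Lyons,BGGSVY}; we derive it from the classical series and parallel laws. Apart from textbook probability, the only result we use without proof is Janson's theorem on the configuration model, Fact~\ref{fact:janson}.

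\section{Proof outline}\label{sec:outline}

\noindent\textbf{Conventions.} Constants may depend on $p,q,\gamma$ and on the bounds in Definition~\ref{def:D}, and $n$ is always large. In a multigraph, loops and pairs of parallel edges count as cycles. For $\gamma>1$ we have $h(y)\ge(y-1)/(1-y^{1-\gamma})\ge1/(\gamma-1)$, so
\begin{equation}\label{eq:pu-lower}
p_u(q,\gamma)\ge1/\gamma\,.
\end{equation}
Hence in Theorems~\ref{thm:main} and~\ref{thm:cutoff}, a value $\gamma\le1$ can be replaced by any value in $(1,1/p)$. We therefore assume $\gamma>1$.

\subsection{The grand coupling}
Give each edge an independent rate-one Poisson clock, and each ring an independent \emph{mark} $U$, uniform on $[0,1]$. When $e$ rings,
\begin{equation}\label{eq:rule}
\text{$e$ becomes open if $U\le\ps$, or if $U\le p$ and $e$ completes a cycle;}
\end{equation}
otherwise $e$ becomes closed. The states after successive rings form the discrete-time FK-dynamics. We run the copies from all initial states with the same clocks and marks. The rule~\eqref{eq:rule} preserves inclusion, so at time $t$ every copy is contained in the copy $X_t$ started from $X_0=E$.

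\subsection{Short cycles}
Let $L=\lceil(\log n)^{1/4}\rceil$. Call a cycle \emph{short} if it has at most $L$ edges, and \emph{long} otherwise. The next lemma is standard.

\begin{lemma}\label{lem:short}
With probability $1-o(1)$, the graph $\cG\sim\Prg$ has at most $\gamma^L$ short cycles, and they are vertex-disjoint.
\end{lemma}

If only short cycles counted in~\eqref{eq:rule}, each short cycle and each remaining edge would thus evolve on its own, and all copies would coalesce in time $O(\log n)$.

\subsection{Long cycles}
Let $N(\omega)$ be the number of edges that complete a long cycle in $\omega$. Then $N(X_t)$ bounds the rate of updates at which a long cycle matters to any copy. Our main estimate makes this rate negligible over a time interval of length $O(\log n)$.

\begin{proposition}\label{prop:long}
In the setting of Theorem~\ref{thm:main}, there are constants $T,c>0$ such that for all large $n$,
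\[
\sup_{t\ge T}\E[N(X_t)]\le e^{-cL}\,,
\]
where the expectation is over both $\cG\sim\Prg$ and the dynamics.
\end{proposition}

To prove it, we cut a path into segments of a large constant length $k$. We dominate the dynamics on each segment by wiring together its two endpoints and the boundaries of the trees that hang from it. These wired chains are independent of one another and mix in constant time. Since $p<p_u(q,\gamma)$, the trees rarely connect the segment to their boundaries, so the segment is open with probability about $q\ps^k$ at most. On the other hand, the mean number of ways to extend a path by one segment is at most $\nu^k$ for some $\nu<\gamma\le1/\ps$. The expected number of open paths therefore decays exponentially in their length.

\subsection{Organization of the paper}
Section~\ref{sec:trees} contains the equilibrium estimates on trees. Section~\ref{sec:graph} sets up the configuration model and proves Lemma~\ref{lem:short}. Proposition~\ref{prop:long} is proved in Section~\ref{sec:long}, and Theorem~\ref{thm:main} in Section~\ref{sec:main}. Section~\ref{sec:further} deduces Theorems~\ref{thm:er} and~\ref{thm:cutoff}.

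\section{Decay of connectivity on wired trees}\label{sec:trees}

For $x\in[0,1)$, let
\[
F(x):=\log\frac{1+(q-1)x}{1-x}\,.
\]
This function is increasing, and it satisfies $F(x)\ge x$ and $F(\ps)=-\log(1-p)=\beta$. The hypothesis $p<p_u(q,\gamma)$ is used only through the following fact.

\begin{fact}\label{fact:contract}
We have $F(\ps x)\le F(x)/\gamma$ for all $x\in[0,1)$. In particular, $\ps\le1/\gamma$.
\end{fact}

\begin{proof}
Let $x>0$ and $y=e^{F(x)/\gamma}>1$. Since $F^{-1}(\log z)=\frac{z-1}{z+q-1}$, the claim reads
\[
\ps\,\frac{y^\gamma-1}{y^\gamma+q-1}\le\frac{y-1}{y+q-1}\,.
\]
Write $\ps=\lambda/(\lambda+q)$ with $\lambda=p/(1-p)$, and clear denominators. The inequality becomes $\lambda(y^\gamma-y)\le(y-1)(y^\gamma+q-1)$, that is, $\lambda\le h(y)$. This holds by~\eqref{eq:pu}. Comparing derivatives at $x=0$ gives $\ps\le1/\gamma$.
\end{proof}

We next recall the parallel law. Let $H$ be the union of edge-disjoint multigraphs $H_1,H_2$ that share exactly two vertices. Let $\varphi,\varphi_1,\varphi_2$ be the probabilities that these two vertices are connected under $\pi_H,\pi_{H_1},\pi_{H_2}$. For configurations $\omega_i$ on $H_i$, let $\chi$ be the indicator that both $\omega_1$ and $\omega_2$ connect them. Then $c(\omega_1\cup\omega_2)=c(\omega_1)+c(\omega_2)-2+\chi$, so
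\begin{equation}\label{eq:glue}
\pi_H(\omega_1\cup\omega_2)=\frac{q^\chi\,\pi_{H_1}(\omega_1)\,\pi_{H_2}(\omega_2)}{1+(q-1)\varphi_1\varphi_2}\,.
\end{equation}
It follows that
\[
1-\varphi=\frac{(1-\varphi_1)(1-\varphi_2)}{1+(q-1)\varphi_1\varphi_2}\,,\qquad
1+(q-1)\varphi=\frac{(1+(q-1)\varphi_1)(1+(q-1)\varphi_2)}{1+(q-1)\varphi_1\varphi_2}\,,
\]
and therefore
\begin{equation}\label{eq:parallel}
F(\varphi)=F(\varphi_1)+F(\varphi_2)\,.
\end{equation}

To \emph{wire} a set of vertices is to replace it by a single vertex $\partial$, keeping all edges. If the set is empty, $\partial$ is isolated.

\begin{lemma}\label{lem:tree}
Let $r\ge1$, and let $\cT$ be a rooted tree of height at most $r$ with $Z$ vertices at depth $r$. Wire these vertices, and let $\varphi$ be the random-cluster probability that the root is connected to $\partial$. Then $\varphi\le F(\varphi)\le\beta\gamma^{1-r}Z$.
\end{lemma}

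\begin{proof}
The wired tree consists of one branch for each child $w$ of the root, and the branches lie in parallel between the root and $\partial$. If $r=1$, each branch is a single edge, and~\eqref{eq:parallel} gives $F(\varphi)=ZF(\ps)=\beta Z$.

If $r\ge2$, let $\varphi_w$ be the connection probability for the wired subtree rooted at $w$. In the branch of $w$ taken alone, the edge from the root to $w$ lies on no cycle, so it is open with probability $\ps$ independently of the other edges. By~\eqref{eq:parallel} and Fact~\ref{fact:contract},
\[
F(\varphi)=\sum_wF(\ps\varphi_w)\le\frac1\gamma\sum_wF(\varphi_w)\,,
\]
and the lemma follows by induction on $r$.
\end{proof}

\begin{definition}
Let $k\ge2$ and $r\ge1$. A \emph{block} $B$ consists of a path $u_0,\dots,u_k$, called its \emph{spine}, and disjoint trees $\cT_1,\dots,\cT_{k-1}$ of height at most $r$, where $\cT_i$ meets the spine only in its root $u_i$. Let $Z(B)$ be the total number of vertices at depth $r$ in these trees. The \emph{boundary} of $B$ consists of these vertices together with $u_0$ and $u_k$. We write $B^*$ for $B$ with its boundary wired.
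\end{definition}

\begin{lemma}\label{lem:block}
With $C_0=q\beta\gamma$, every block $B$ satisfies
\[
\pi_{B^*}(\text{the spine is open})\le q\ps^k+C_0\gamma^{-r}Z(B)\,.
\]
\end{lemma}

\begin{proof}
The wired tree $\cT_i$ shares only $u_i$ and $\partial$ with the rest of $B^*$. By~\eqref{eq:glue}, the probability that $u_i$ is connected to $\partial$ inside $\cT_i$ is at most $q$ times the corresponding probability in Lemma~\ref{lem:tree}. So this happens for some $i$ with probability at most $C_0\gamma^{-r}Z(B)$.

Now condition on any configuration of the trees with no such connection. The spine then has the random-cluster law of a cycle of length $k$, so it is open with probability $q\ps^k/(1+(q-1)\ps^k)\le q\ps^k$.
\end{proof}

\section{Random-graph estimates}\label{sec:graph}

\subsection{The configuration model}
Attach $d_v$ half-edges to each vertex $v$, and pair all $2m$ half-edges uniformly at random. Let $\Pcm$ be the law of the resulting multigraph. Conditioned on being simple, it has law $\Prg$.

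\begin{fact}[Janson~\cite{Janson}]\label{fact:janson}
If $m\to\infty$ and $\sum_vd_v^2=O(m)$, then $\liminf_n\Pcm(\cG\text{ is simple})>0$.
\end{fact}

Thus the mean of a nonnegative random variable under $\Prg$ is at most a constant times its mean under $\Pcm$. In this section and the next, we compute under $\Pcm$.

Let $m_*=2m-\sqrt n$. Given any set of at most $\sqrt n/3$ pairs, a prescribed further pair is formed with conditional probability at most $1/m_*$. We will never reveal more than $O(\log^2n)$ pairs. Set $a_v=d_v(d_v-1)/m_*$. Since $(\vdn)_n\in\cD_{\gamma,2}$, there are constants $\nu\in(1,\gamma)$ and $A\ge1$ such that
\begin{equation}\label{eq:degrees}
\sum_va_v\le\nu\,,\qquad\sum_va_vd_v\le A\,,\qquad\Delta:=\max_vd_v=O(n^{1/3})\,.
\end{equation}

\begin{definition}
A \emph{route} of length $\ell$ is a sequence of distinct vertices $v_0,\dots,v_\ell$, together with an ordered pair $(\hat e_i^-,\hat e_i^+)$ of distinct half-edges at each $v_i$. It is \emph{present} if $\hat e_{i-1}^+$ is paired with $\hat e_i^-$ for all $1\le i\le\ell$; these $\ell$ pairs are then its edges. It is \emph{cyclic} if, in addition, $\hat e_\ell^+$ is paired with $\hat e_0^-$.
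\end{definition}

There are $m_*^{\ell+1}\prod_{i=0}^\ell a_{v_i}$ routes with a given vertex sequence. For $\ell=O(\log^2n)$, each is present with probability at most $m_*^{-\ell}$, and cyclic with probability at most $m_*^{-\ell-1}$.

\subsection{Short cycles are few and disjoint}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
The expected number of cycles on $j\le L$ vertices is at most $(\sum_va_v)^j\le\nu^j$. Since $L\nu^L=o(\gamma^L)$, the first claim follows from Markov's inequality.

Suppose that two distinct short cycles of a simple graph share a vertex. Then the second has an arc that leaves the first at a vertex $u$ and first returns to it at a vertex $w$, possibly with $w=u$. Start at a neighbor of $u$ on the first cycle, go the long way around to $u$, and follow the arc until just before $w$. This gives a present route on $j\le2L$ vertices in which $\hat e_0^-$ and $\hat e_{j-1}^+$ lie on two distinct further edges, both ending on the route. There are at most $(j\Delta)^2$ choices for the partners of these two half-edges. The expected number of such routes is therefore at most
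\[
\sum_{j\le2L}\nu^j\,\frac{(j\Delta)^2}{m_*}\le n^{-1/3+o(1)}\,.\qedhere
\]
\end{proof}

\section{The FK-dynamics loses its long cycles quickly}\label{sec:long}

\subsection{Domination by wired blocks}
Say that a block $B$ is \emph{sealed} in $\cG$ if it is a subgraph of $\cG$ and the other edges of $\cG$ meet it only at its boundary. Let $X_t^B$ be the dynamics on $B^*$, started with all edges open and driven by the clocks and marks of the edges of $B$.

\begin{lemma}\label{lem:dominate}
If $B$ is sealed in $\cG$, then $X_t\cap E(B)\subseteq X_t^B$ for all $t$.
\end{lemma}

\begin{proof}
We use induction over the rings. Suppose that $e\in E(B)$ rings and that its endpoints are joined by a path in $X_{t-}\setminus\{e\}$. Every excursion of this path outside $E(B)$ begins and ends on the boundary of $B$. Deleting the excursions leaves a walk in $B^*$ that joins the endpoints of $e$ and lies in $X^B_{t-}\setminus\{e\}$. So if~\eqref{eq:rule} opens $e$ in $X_t$, it also opens $e$ in $X_t^B$.
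\end{proof}

We now fix the constants, in the following order. Since $\nu\ps<1$ by Fact~\ref{fact:contract}, we can choose $k\ge2$, and then $\eta>0$, such that
\begin{equation}\label{eq:k}
\nu^k(\delta+\eta kA)\le\tfrac12\,,\qquad\text{where }\delta:=2q\ps^k\,.
\end{equation}
In particular, $\delta<1$. Next choose positive integers $r$, and then $M$, such that
\begin{equation}\label{eq:rM}
C_0(\nu/\gamma)^r\le\eta/3\,,\qquad r\nu^r/M\le\eta/3\,.
\end{equation}
Up to isomorphism, there are finitely many blocks with at most $k+M$ edges, and for each of them the law of $X_t^B$ converges to $\pi_{B^*}$. By Lemma~\ref{lem:block}, there is a constant $T\ge1$ such that for all these blocks and all $t\ge T$,
\begin{equation}\label{eq:T}
\bbP(\text{the spine is open in }X_t^B)\le\delta+C_0\gamma^{-r}Z(B)\,.
\end{equation}

\subsection{The probability that a route is open}
Let $\ell_*=\lceil\log^2n\rceil$. A route of length $\ell$ has $J=\lfloor\ell/k\rfloor$ \emph{segments}, the $j$-th of which runs from $v_{(j-1)k}$ to $v_{jk}$. Let $D_j$ be the sum of the degrees of the $k-1$ inner vertices of this segment.

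\begin{lemma}\label{lem:route}
For all large $n$, all $t\ge T$, and every route of length $\ell\le\ell_*$,
\[
\bbP\big(\text{its $\ell$ edges are open in }X_t\;\big|\;\text{it is present}\big)\le\prod_{j=1}^{J}(\delta+\eta D_j)\,.
\]
The same bound holds if we condition instead on the route being cyclic.
\end{lemma}

\begin{proof}
Under either conditioning, the remaining half-edges are paired uniformly. We try to reveal a block around each segment in turn, without looking at the dynamics. Initially, only the vertices of the route are \emph{seen}.

The search for segment $j$ is breadth-first, with ties broken in a fixed order. It starts with the inner vertices of the segment at depth $0$ and reveals, one at a time, the partners of all unpaired half-edges at depths less than $r$. If a partner belongs to an unseen vertex, that vertex becomes seen and joins the search at the next depth. We assign a weight $W_j$ according to the outcome.
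\begin{enumerate}
\item \emph{Skip.} If an earlier search has already paired a half-edge at an inner vertex of segment $j$, we do not search at all, and set $W_j=\delta$.
\item \emph{Collision.} If a partner belongs to a seen vertex, we stop at once and set $W_j=1/\delta$.
\item \emph{Overflow.} If the search has revealed $M$ pairs without a collision and is not finished, we stop and set $W_j=1$.
\item \emph{Success.} Otherwise, the search reveals a block $B_j$ with at most $k+M$ edges whose spine is segment $j$. We set $W_j=\delta+C_0\gamma^{-r}Z(B_j)$.
\end{enumerate}

The blocks of the successful searches are sealed in $\cG$ and are edge-disjoint. Given $\cG$, the chains $X^{B_j}$ use disjoint sets of clocks, so they are independent. Lemma~\ref{lem:dominate} and~\eqref{eq:T} now give the first inequality in
\begin{equation}\label{eq:weights}
\bbP(\text{the route is open in }X_t\mid\cG)\le\prod_{j\text{ successful}}W_j\le\prod_{j=1}^JW_j\,.
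\end{equation}
The second holds because every skip is caused by an earlier collision, and each collision causes at most one skip. The weights of the unsuccessful searches thus have product at least $1$.

Next, condition on the first $j-1$ searches, and suppose that segment $j$ is not skipped. Only $O(\ell_*)$ vertices are ever seen, so a collision has probability $O(\ell_*\Delta/m_*)=o(1)$, uniformly over routes and histories. Each revealed pair adds, in conditional expectation, at most $\sum_vd_v(d_v-1)/m_*\le\nu$ unpaired half-edges at the next depth. Hence the expected number of pairs revealed from depth $i$ is at most $\nu^iD_j$. In particular, the expected number of vertices found at depth $r$ is at most $\nu^rD_j$, and by Markov's inequality an overflow has probability at most $r\nu^rD_j/M$. Using~\eqref{eq:rM} and $D_j\ge1$, we obtain
\[
\E[W_j\mid\text{earlier searches}]\le\delta+C_0(\nu/\gamma)^rD_j+\frac{r\nu^r}{M}D_j+o(1)\le\delta+\eta D_j\,.
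\]
The final bound also holds if segment $j$ is skipped. Taking expectations in~\eqref{eq:weights}, and applying this bound for $j=J,\dots,1$, proves the lemma.
\end{proof}

\subsection{Summing over routes}

\begin{proof}[Proof of Proposition~\ref{prop:long}]
Fix $t\ge T$. For $\ell\le\ell_*$, let $R_\ell$ be the number of present routes of length $\ell$ whose $\ell$ edges are open in $X_t$, and let $R_\ell^\circ$ be the number of these that are cyclic. By Lemma~\ref{lem:route},
\[
\E[R_\ell^\circ]\le\sum_{v_0,\dots,v_\ell}\ \prod_{i=0}^\ell a_{v_i}\prod_{j=1}^J(\delta+\eta D_j)\,.
\]
Once we drop the requirement that the vertices be distinct, this sum factorizes. By~\eqref{eq:degrees} and~\eqref{eq:k}, the last $k$ vertices of each segment contribute
\[
\sum_{u_1,\dots,u_k}a_{u_1}\cdots a_{u_k}\Big(\delta+\eta\sum_{i<k}d_{u_i}\Big)\le\nu^k(\delta+\eta kA)\le\frac12\,.
\]
At most $k$ vertices remain, and each contributes at most $\nu$. The computation for $R_\ell$ is the same, with one prescribed pair fewer. Thus
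\[
\E[R_\ell^\circ]\le\nu^k2^{-\lfloor\ell/k\rfloor}\,,\qquad\E[R_\ell]\le2m\,\nu^k2^{-\lfloor\ell/k\rfloor}\,.
\]

Suppose that $e$ completes a cycle of length $\ell+1>L$ in $X_t$. If $\ell\le\ell_*$, then $e$ is the pair $\{\hat e_\ell^+,\hat e_0^-\}$ of a route counted by $R_\ell^\circ$. If $\ell>\ell_*$, then $R_{\ell_*}\ge1$. Since $N(X_t)\le m$ in any case,
\[
\E[N(X_t)]\le\sum_{\ell=L}^{\ell_*}\E[R_\ell^\circ]+m\,\E[R_{\ell_*}]=O\big(2^{-L/k}+m^22^{-\ell_*/k}\big)=O(2^{-L/k})\,.
\]
By Fact~\ref{fact:janson}, the same bound holds under $\Prg$.
\end{proof}

\section{Proof of main theorem}\label{sec:main}

Let $I=[T,T+2\log m]$. Letting $t\to\infty$ in Proposition~\ref{prop:long}, with $n$ fixed, shows that $\E_{\pi_\cG}[N]$ has mean at most $e^{-cL}$ over $\cG$. Since $e^{-cL}\log^2n\to0$, Markov's inequality shows that with probability $1-o(1)$,
\begin{equation}\label{eq:typical}
\int_I\E[N(X_t)\mid\cG]\,dt\le\frac1{\log n}\qquad\text{and}\qquad\E_{\pi_\cG}[N]\le1\,.
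\end{equation}
Fix a graph $\cG=(V,E)$ that satisfies~\eqref{eq:typical} and the conclusion of Lemma~\ref{lem:short}. Let $S$ be the set of edges on short cycles, so that $|S|\le L\gamma^L=n^{o(1)}$.

\subsection{Upper bound}
Define the \emph{truncated dynamics} by replacing ``cycle'' with ``short cycle'' in~\eqref{eq:rule}. In this dynamics, an updated edge outside $S$ becomes open exactly when $U\le\ps$. An update on a short cycle depends only on the mark and on the state of that cycle. So two copies that agree on a short cycle, or on an edge outside $S$, agree there forever.

\begin{lemma}\label{lem:truncate}
With probability $1-o(1)$, all copies of the FK-dynamics follow the truncated rule throughout $I$.
\end{lemma}

\begin{proof}
The two rules can differ only if the ringing edge completes a long cycle in some copy, and hence in $X_{t-}$. The clocks have rate one, so the expected number of such rings during $I$ is the integral in~\eqref{eq:typical}.
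\end{proof}

\begin{lemma}\label{lem:reset}
With probability $1-o(1)$, the copies of the truncated dynamics from all initial states agree on $S$ after time $\frac12\log m$.
\end{lemma}

\begin{proof}
Fix a short cycle and an edge $f$ on it, and let $s=\log(2L)$. In a time interval of length $1+s$, consider the event that:
\begin{enumerate}
\item $f$ rings exactly once, during the first unit of time and with a mark larger than $p$; and
\item every other edge of the cycle rings during the last $s$ units of time.
\end{enumerate}
Its probability is at least $(1-p)e^{-1-s}(1-Le^{-s})\ge(1-p)/(11L)$. On this event, $f$ is closed in every copy during the last $s$ units of time. Each other edge of the cycle therefore ends up open exactly when its last mark is at most $\ps$, and all copies agree on the cycle.

For large $n$, there are $L^3$ disjoint such intervals in $[0,\frac12\log m]$. A union bound over the short cycles bounds the failure probability by $\gamma^L\exp(-(1-p)L^2/11)=o(1)$.
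\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}: upper bound]
Every edge rings during $I$, except with probability at most $m\cdot m^{-2}$. Combining this with Lemma~\ref{lem:truncate}, and with Lemma~\ref{lem:reset} applied from time $T$, we see that with probability $1-o(1)$ all copies of the FK-dynamics coincide at time $T+2\log m$. The number of rings up to that time is Poisson with mean $m(T+2\log m)$, so it is at most $3m\log m$ with probability $1-o(1)$. Hence, with probability $1-o(1)$, all copies of the discrete-time chain coincide after $\lfloor3m\log m\rfloor$ steps. This includes a copy started from $\pi_\cG$, so $\tmix\le3m\log m$.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}: lower bound]
We count open edges. Run the discrete-time chain from the all-open state. After $j$ steps it contains the set $Y_j$ of edges that either were never selected or had last mark at most $\ps$. Each edge lies in $Y_j$ with probability $\ps+(1-\ps)(1-1/m)^j$. For two distinct edges, these events have covariance
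\[
(1-\ps)^2\big[(1-2/m)^j-(1-1/m)^{2j}\big]\le0\,.
\]
For $j=\lfloor(\frac12-\varepsilon)m\log m\rfloor$, the variable $|Y_j|$ thus has mean $\ps m+\Theta(m^{1/2+\varepsilon})$ and variance at most $m$. By Chebyshev's inequality, the chain then has more than $\ps m+m^{(1+\varepsilon)/2}$ open edges with probability $1-o(1)$.

Letting $j\to\infty$ instead shows that $\omega\sim\pi_\cG$ can be coupled to contain a set $Y$ that includes each edge independently with probability $\ps$. By stationarity, each edge $e$ is open with probability $\ps+(p-\ps)\,\pi_\cG(e\text{ completes a cycle})$. Summing over $e$ and using~\eqref{eq:typical} gives
\[
\E|\omega\setminus Y|\le|S|+\E_{\pi_\cG}[N]\le n^{o(1)}\,.
\]
By the inequalities of Chebyshev and Markov, $|\omega|\le\ps m+m^{(1+\varepsilon)/2}$ with probability $1-o(1)$. The total-variation distance after $\lfloor(\frac12-\varepsilon)m\log m\rfloor$ steps is therefore $1-o(1)$.
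\end{proof}

\section{Erd\H os--R\'enyi graphs and cutoff}\label{sec:further}

\begin{proof}[Proof of Theorem~\ref{thm:er}]
Here $\gamma>0$ is arbitrary. We first note that $p_u(q,\cdot)$ is continuous. For $\gamma>1$ this is because $h(y)\ge y-1$ and $h$ extends to a jointly continuous function of $y\ge1$ and $\gamma>1$; at $\gamma=1$ it follows from~\eqref{eq:pu-lower}. Choose $\gamma<\gamma'<\gamma''$ with $p<p_u(q,\gamma'')$.

In $G(n,\gamma/n)$, the averages $\frac1n\sum_vd_v^i$, for $i=1,2,3$, converge in probability to the moments of the Poisson distribution of mean $\gamma$. So for a constant $C$, with probability $1-o(1)$,
\[
m\ge\gamma n/4\,,\qquad\sum_vd_v(d_v-1)\le2m\gamma'\,,\qquad\sum_vd_v^3\le Cn\,.
\]
Any family of degree sequences satisfying these bounds lies in $\cD_{\gamma'',2}$. Theorem~\ref{thm:main} holds uniformly over them, as we may apply it to the worst one for each $n$. Given its degree sequence, $G(n,\gamma/n)$ has law $\Prg$, and the result follows.
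\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cutoff}]
The first claim was proved with the lower bound. For the second, fix $\cG$ as in Section~\ref{sec:main}. Let $P$ and $\tilde P$ be the transition matrices of the discrete-time FK-dynamics and of its truncated version. Set $t_0=\lceil2Tm\rceil$ and $t_1=\lceil\frac12(1+\varepsilon)m\log m\rceil$, so that $t_0+t_1\le(\frac12+\varepsilon)m\log m$.

With probability $1-o(1)$, the rings numbered $t_0+1,\dots,t_0+t_1$ all occur during $I$, and they include every ring in $[3T,3T+\frac12\log m]$. By Lemma~\ref{lem:truncate}, each row of $P^{t_0+t_1}$ is then within total-variation distance $o(1)$ of the same row of $P^{t_0}\tilde P^{t_1}$, uniformly. Since $\pi_\cG$ is an average of the rows of $P^{t_0+t_1}$, it suffices to show that all rows of $\tilde P^{t_1}$ are within $o(1)$ of one another.

Condition on which of these $t_1$ steps update $S$, and on the edges and marks that those steps use. By Lemma~\ref{lem:reset}, with probability $1-o(1)$ this information determines the final state of $S$, whatever the initial state. The expected number of those steps is $t_1|S|/m=o(m)$, so with probability $1-o(1)$ there are $t'\ge t_1-m$ other steps.

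Each of the other steps resamples a uniform edge of $E\setminus S$ from the Bernoulli distribution of mean $\ps$. This product chain has orthonormal eigenfunctions $\prod_{e\in K}(\mathbf 1_{e\in\omega}-\ps)/\sqrt{\ps(1-\ps)}$, for $K\subseteq E\setminus S$, with eigenvalues $1-|K|/|E\setminus S|\le e^{-|K|/m}$. From any initial state, its $\chi^2$-distance to the product measure after $t'$ steps is therefore at most
\[
\Big(1+\frac{e^{-2t'/m}}{\ps(1-\ps)}\Big)^m-1=O(m^{-\varepsilon})\,.
\]
So the conditional law of the final configuration is within total-variation distance $o(1)$ of a law that does not depend on the initial state, as required.
\end{proof}

\end{document}
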